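# Matched disturbance rejection for energy-shaping controlled mechanical systems using only a non-integrable passive output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action on the passive output is known not to reject constant disturbances in mechanical systems, and the existing remedies use the state and the model of the plant. We ask whether the passive output alone can suffice. We consider analytic, possibly underactuated plants without natural damping, with a proper shaped energy, a nondegenerate minimum, a detectable output and a controllable linearisation. Suppose that the plant preserves a volume of at most exponential growth in the energy. Then a linear filtered PI law, plus a vanishing random signal, rejects every constant matched disturbance almost surely from every initial condition if and only if no nonzero combination of the outputs is the derivative of a function of the state. Without the volume assumption, and given a bound on the disturbance, the same condition lets a second model-free law reject it along bounded solutions.

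## I. Introduction

Interconnection and damping assignment passivity-based control (IDA-PBC) turns a mechanical system into a passive system whose energy is minimal at the desired equilibrium [1]. A constant disturbance on the actuators displaces this equilibrium. The obvious remedy is to integrate the passive output, which requires no model. It fails because that output vanishes at every rest point, whether desired or not [2].

Integral actions for mechanical systems are therefore built from other signals. Fully actuated systems were treated in [2] and a class of underactuated systems in [3]. Ferguson, Donaire, Ortega and Middleton [4] then allowed both mass matrices and the input matrix to depend on the configuration. Later work covers unknown damping, unmatched disturbances and dynamic disturbances [5]–[8].

The configuration dependence admitted in [4] has a side effect. The passive output need no longer be the derivative of a function of the state. Its integral over a closed motion can then be nonzero, so the disturbance does net work that is visible at the port. This suggests a question that does not appear to have been asked: *can the disturbance be rejected by an integral action that measures only the passive output and knows neither the plant nor the target?*

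Under the standing assumptions A.1 and A.2 below, we prove the following.

- If a nonzero combination of the outputs is integrable, the same plant equations are locally compatible with other disturbances and other targets (Proposition 1).
- If no such combination exists and the volume assumption A.3 holds, a linear law with a vanishing random signal rejects the disturbance globally, with probability one, for all positive gains (Proposition 2).
- Without A.3, non-integrability and a known bound on the disturbance still give rejection along bounded solutions (Proposition 3).

These results give convergence and not Lyapunov stability. Proposition 1 shows that a deterministic controller of this kind must fail if it leaves the target at rest. The energy-shaping loop, which supplies the passive output, is taken as given.

**Notation.** A vector field $Z$ acts on a function $\varphi$ by differentiation, written $Z\varphi$, and $[Z,Z']$ is the Lie bracket. A subscript $t$ denotes the value at time $t$. Constants in almost sure $O(\cdot)$ estimates may depend on the sample path.

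## II. Problem Formulation

We consider the energy-shaped systems of [4]:

$$
\begin{aligned}
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
&=\begin{bmatrix}0&M^{-1}M_d\\-M_dM^{-1}&J_2\end{bmatrix}\nabla H+\begin{bmatrix}0\\G\end{bmatrix}(u-d),\\
y&=G^\top\nabla_pH,\qquad H=\tfrac12p^\top M_d^{-1}p+V_d .
\end{aligned}\tag{1}
$$

Here $x=(q,p)\in\mathcal X=Q\times\mathbb R^n$, with $Q\subset\mathbb R^n$ open. The matrices $M(q)$ and $M_d(q)$ are positive definite, $J_2(q,p)$ is skew-symmetric, $G(q)\in\mathbb R^{n\times m}$ has rank $m$, and $d\in\mathbb R^m$ is an unknown constant. The damping injection $-K_py$ of [4] is counted as part of $u$, and there is no other damping.

We abbreviate (1) as $\dot x=f+g(u-d)$, where $g$ has columns $g_i$. Along solutions,

$$\dot H=y^\top(u-d).\tag{2}$$

Let $x^\star=(q^\star,0)$. The following are assumed throughout.

**A.1.** The data of (1) are real analytic. The potential $V_d(q)$ has compact sublevel sets and minimum $V_d(q^\star)=0$. The output is detectable: every solution with $u\equiv d$ and $y\equiv0$ tends to $x^\star$.

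**A.2.** $\nabla^2V_d(q^\star)>0$, and the linearisation of (1) at $x=x^\star$, $u=d$ is controllable.

By A.1 and LaSalle's principle, $x^\star$ is globally asymptotically stable for $\dot x=f-gy$. Consequently $\mathcal X$ is connected and simply connected, and $x^\star$ is the only critical point of $H$.

The global result uses one more assumption.

**A.3.** There are a smooth function $\rho(q)>0$ and a constant $\beta_*>0$ such that $f$ preserves the volume $\rho\,dx$ and $\int_{\mathcal X}e^{-\beta_*H}\rho\,dx<\infty$.

If the shaped system is Lagrangian, Liouville's theorem supplies $\rho$, and A.3 is only a growth condition. For example, $\rho=1$ when $M_d=M$ and $J_2=0$.

The control objective is

$$x(t)\to x^\star,\qquad u(t)\to d .\tag{3}$$

The controller may measure only $y$, and may not depend on $M$, $M_d$, $J_2$, $G$, $V_d$ or $q^\star$.

## III. Previous Work

The classical integral action is

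$$u=\zeta-K_py,\qquad \dot\zeta=-K_Iy .\tag{4}$$

It makes $(x^\star,d)$ stable [1]. For mechanical systems, however, this point lies on a manifold of equilibria and is reached only from a set of measure zero; see [2] and [5, Sec. III].

The controller of [4] instead uses the actuated momentum $p_1=(G^\top G)^{-1}G^\top p$ and the energy $\frac12(p_1-\zeta)^\top K_I(p_1-\zeta)$. Its integrator reproduces the potential and Coriolis forces acting on $p_1$. This gives asymptotic stability under detectability, but requires the full state and the model.

When the output is integrable, (4) creates a Casimir function, which is the basis of control by interconnection [9]. We work in the opposite case.

Our main law is a form of simulated annealing. At a fixed temperature, conservative systems coupled to a heat bath are ergodic under a bracket condition [10], [11]. Annealing with degenerate noise has been analysed for Langevin chains in which every position is driven through its own momentum [12]–[14], and for sub-Laplacians on compact homogeneous spaces [15]. Those works allow several potential wells. Here there is one well, but the noise reaches some directions only through nonlinear brackets of unknown length, and we need pathwise convergence.

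The proof borrows three ideas: Jarzynski's identity [16], the $L^2$ estimate for Feynman–Kac semigroups [17], and the configurational temperature identity [18]. Section IV-D uses the power balance as a regression equation, as in [19], but without measuring or parameterising the energy.

## IV. Integral Action from the Passive Output

We first identify the obstructions, then define the control law and prove convergence. The last subsection dispenses with A.3.

### A. Integrability of the output

The output is called **non-integrable** if there are no $c\in\mathbb R^m\setminus\{0\}$ and smooth $\phi:\mathcal X\to\mathbb R$ such that

$$f\phi=c^\top y,\qquad g_1\phi=\dots=g_m\phi=0 .\tag{5}$$

Equation (5) says that $\dot\phi=c^\top y$ for every input. Since $y=G^\top M_d^{-1}M\dot q$, it is solvable whenever $G$, $M_d$ and $M$ are constant. Non-integrability thus requires configuration dependence of the kind allowed in [4].

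To obtain a test, append the state $z$ with $\dot z=y$, and put $\hat f=(f,y)$ and $\hat g_i=(g_i,0)$. Let $\mathcal D(x)\subset\mathbb R^{2n+m}$ be spanned by the $\hat g_i$ and their iterated brackets with $\hat f,\hat g_1,\dots,\hat g_m$.

**Lemma 1.** If the output is non-integrable, then $\mathcal D(x)=\mathbb R^{2n+m}$ for every $x$. Otherwise this holds for no $x$.

*Proof.* See the Appendix. ∎

**Proposition 1.** The system (1) has the following properties.

(i) Suppose that a deterministic controller measuring only $y$, from some initial state, keeps the plant at $x^\star$ under the disturbance $d$. Then for every $d'\ne d$ near $d$, the same controller from the same state keeps the plant at a rest point other than $x^\star$.

(ii) Suppose that (5) holds with $c\ne0$. For small $s\neq0$, the function $H+s\phi$ satisfies (2) with $d$ replaced by $d-sc$, and has a nondegenerate local minimum $x_s\ne x^\star$ near $x^\star$.

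*Proof.* (i) The controller responds to $y\equiv0$ with $u\equiv d$. By A.2 and the implicit function theorem, $M_dM^{-1}\nabla V_d=G(d-d')$ has a solution $q'$ near $q^\star$. Since $G$ has rank $m$, $q'\neq q^\star$. Then $x\equiv(q',0)$ is a closed-loop solution under $d'$.

(ii) The balance follows from (2) and (5), and the minimum from A.2. For $u=d-sc$ the function $H+s\phi$ is conserved, so $x_s$ is an equilibrium. The point $x^\star$ is not, because $Gc\neq0$. ∎

In case (ii), one differential equation describes a family of lossless systems with different disturbances and targets, and no measurement of their motion distinguishes them. Part (i) shows that, even for a non-integrable output, the controller has to excite the plant.

### B. Integral action control law

The proposed law is

$$
u=\zeta+\eta,\qquad \dot\zeta=-K_Iy,\qquad d\eta=-(k_1\eta+k_2y)\,dt+\varepsilon(t)\,dB .\tag{6}
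$$

Here $K_I=K_I^\top>0$ and $k_1,k_2>0$ are arbitrary, and $B$ is a standard Brownian motion in $\mathbb R^m$. The amplitude $\varepsilon$ is smooth, positive and non-increasing, with

$$
\frac{t\dot\varepsilon(t)}{\varepsilon(t)}\to0,\qquad \int_1^\infty\frac{\varepsilon(t)^2}{t}\,dt<\infty .\tag{7}
$$

One choice is $\varepsilon=\varepsilon_0/\log(e+t)$, for any $\varepsilon_0>0$.

Equivalently, $u=\zeta+\eta_0+\nu$, where

$$
\dot\eta_0=-k_1\eta_0-k_2y,\qquad \nu(t)=\int_0^te^{-k_1(t-\tau)}\varepsilon(\tau)\,dB_\tau .\tag{8}
$$

Thus (6) is the PI law (4) with a low-pass filter on the proportional term, plus a continuous signal whose variance tends to zero.

For the analysis, put $w=(x,\zeta,\eta)$, $w^\star=(x^\star,d,0)$ and

$$
\begin{aligned}
\mathcal W&=H+\tfrac12(\zeta-d)^\top K_I^{-1}(\zeta-d)+\tfrac1{2k_2}|\eta|^2,\\
X&=\big(f+g(\zeta-d+\eta),\,-K_Iy,\,-k_2y\big),\\
Y_i&=\sqrt{k_1k_2}\;\partial_{\eta_i},\qquad \beta=2k_1k_2/\varepsilon^2 .
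\end{aligned}
$$

By (7), $\beta$ is non-decreasing and

$$
\dot\beta=O(\beta/t),\qquad \beta=t^{o(1)},\qquad \int_1^\infty\frac{dt}{t\beta}<\infty,\qquad \log t=o(\beta).\tag{9}
$$

The last property follows from $\log t/(2\beta_t)\le\int_{\sqrt t}^t d\tau/(\tau\beta_\tau)$.

Assume A.3 until the end of Section IV-C. Divergences are taken with respect to the volume $\lambda=\rho\,dx\,d\zeta\,d\eta$.

**Lemma 2.** The closed loop (1), (6) can be written as

$$
dw=\Big[X-\sum_i(Y_i\mathcal W)Y_i\Big]dt+\sqrt{2/\beta}\,\sum_iY_i\,dB_i ,\tag{10}
$$

where $X\mathcal W=0$ and $\operatorname{div}X=\operatorname{div}Y_i=0$. Its solutions exist for all time. If the output is non-integrable, then the $Y_i$ and their iterated brackets with $X,Y_1,\dots,Y_m$ span every tangent space, and $w(t)$ has a density for every $t>0$.

*Proof.* Equation (10) and the identities follow by substitution, using (2) and A.3. The Itô drift of $\mathcal W$ is $mk_1/\beta-\sum_i(Y_i\mathcal W)^2$, which is bounded above. Since $\mathcal W$ has compact sublevel sets, there is no explosion.

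Let $\mathcal J$ be the module over smooth functions generated by the $Y_i$ and the stated brackets. It is a Lie algebra, and $[X,\mathcal J]\subset\mathcal J$. It contains $\partial_{\eta_i}$ and $[\partial_{\eta_i},X]=\hat g_i$. With $z=-K_I^{-1}\zeta$ we therefore have $X-\hat f\in\mathcal J$, so $[\hat f,\mathcal J]\subset\mathcal J$. By Lemma 1, $\mathcal J$ spans every tangent space.

This is the parabolic Hörmander condition for (10). The Fokker–Planck operator is therefore hypoelliptic in $(t,w)$ [20], which gives the density. ∎

For constant $\beta$, the measure $e^{-\beta\mathcal W}\lambda$ is stationary for (10). Its $x$-marginal does not involve $d$ and concentrates at $x^\star$ as $\beta\to\infty$. This is the motivation for (6).

### C. Convergence

For a smooth vector field $Z$, define

$$D_Z\varphi=Z\varphi+\varphi\operatorname{div}Z-\beta\,\varphi\,Z\mathcal W .$$

This is the divergence of $\varphi Z$ with respect to $\mu_t=e^{-\beta_t\mathcal W}\lambda$. Hence $\int hD_Z\varphi\,d\mu_t=-\int\varphi\,Zh\,d\mu_t$ for compactly supported $\varphi$. Moreover, for any smooth function $a$,

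$$D_{aZ}\varphi=D_Z(a\varphi),\qquad D_{[Z,Z']}=D_ZD_{Z'}-D_{Z'}D_Z .\tag{11}$$

The generator of (10) is $X+\beta^{-1}\sum_iD_{Y_i}Y_i$.

Write $\mathbb P_{s,w}$ and $\mathbb E_{s,w}$ for the process started from $w$ at time $s$. Let $T_\ell$ be the first time at which $\mathcal W\ge\ell$, let $K_\ell=\{\mathcal W\le\ell+1\}$, and put

$$
\Sigma_t=\int_s^t\beta\,d\mathcal W=\beta_t\mathcal W_t-\beta_s\mathcal W_s-\int_s^t\dot\beta\,\mathcal W\,d\tau .\tag{12}
$$

The next inequality is used twice: to show that $\mathcal W$ stays bounded, and to show that it cannot stall away from zero.

**Lemma 3.** For $t\geq s$ and all smooth functions $\psi_i(\tau,w)$,

$$
\int_{\{\mathcal W<\ell\}}\mathbb E_{s,w}\Big[1_{\{t<T_\ell\}}\exp\Big(\tfrac12\Sigma_t+\int_s^t\beta^{-1}\sum_i\big(D_{Y_i}\psi_i-\psi_i^2\big)d\tau\Big)\Big]\lambda(dw)\le\lambda(K_\ell).\tag{13}
$$

*Proof.* Let $\chi$ be a smooth function of $\mathcal W$, equal to $1$ for $\mathcal W\le\ell$ and to $0$ for $\mathcal W\ge\ell+\frac12$. The operator

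$$Lh=\chi Xh+\beta^{-1}\sum_iD_{Y_i}(\chi^2Y_ih)$$

generates a diffusion with smooth, compactly supported coefficients. This diffusion leaves $K_\ell$ invariant and agrees with (10) up to $T_\ell$. Using its expectation $\mathbb E^\chi$, define

$$
U=\beta^{-1}\sum_i\big(D_{Y_i}(\chi\psi_i)-\psi_i^2\big)-\tfrac12\dot\beta\,\mathcal W,\qquad
h(\tau,w)=\mathbb E^\chi_{\tau,w}\exp\Big(\tfrac12\beta_t\mathcal W_t+\int_\tau^tU\Big).
$$

By the Feynman–Kac formula, $h$ is a classical solution of $\partial_\tau h+Lh+Uh=0$. With smooth data this requires no ellipticity [21].

Differentiate $\int_{K_\ell}h^2d\mu_\tau$ in $\tau$. The terms containing $\dot\beta$ cancel. The term containing $X$ is $-\int D_X(\chi h^2)\,d\mu_\tau=0$. Integrating the remaining terms by parts gives

$$
\frac{d}{d\tau}\int_{K_\ell}h^2\,d\mu_\tau=\frac2\beta\sum_i\int_{K_\ell}(\chi Y_ih+\psi_ih)^2\,d\mu_\tau\ge0 .
$$

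At $\tau=t$ the integral equals $\lambda(K_\ell)$, so at $\tau=s$ it is at most $\lambda(K_\ell)$. The Cauchy–Schwarz inequality yields

$$\int_{K_\ell}h(s,w)\,e^{-\beta_s\mathcal W(w)/2}\,\lambda(dw)\le\lambda(K_\ell).$$

By (12), this integrand dominates the expectation in (13). ∎

**Proposition 2.** Consider (1) under A.1–A.3, in closed loop with (6), (7).

(i) If the output is non-integrable, then for every $d$ and every initial condition, almost surely

$$|w(t)-w^\star|=O\big(\varepsilon(t)\sqrt{\log t}\,\big).\tag{14}$$

The right-hand side tends to zero, so (3) holds.

(ii) Otherwise, for every $d$ and every initial condition outside a hypersurface, (3) fails almost surely.

*Proof.* To prove (i), fix an integer $s\geq1$ with $\beta_s\ge10\beta_*$. By Lemma 2 and the Markov property, it suffices to treat $\lambda$-almost every state at time $s$. Fix $\ell_0>0$ and work with the finite measure

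$$\mathbb P=\int_{\{\mathcal W\le\ell_0\}}\mathbb P_{s,w}\,\lambda(dw).$$

*Step 1: boundedness.* Let $\ell>\ell_0$. In this step $C$ denotes constants independent of $\ell$ and of the integer $j\ge s$.

By A.3, $\lambda(K_\ell)\le Ce^{\beta_*\ell}$. Lemma 3 with $\psi_i=0$ and Markov's inequality give

$$\mathbb P\big(j<T_\ell,\ \Sigma_j>4\beta_*\ell+4\log j\big)\le Ce^{-\beta_*\ell}j^{-2}.$$

By Itô's formula,

$$d\Sigma=mk_1\,dt+dN-\tfrac12d\langle N\rangle,\qquad dN=\sqrt{2\beta}\sum_i(Y_i\mathcal W)\,dB_i .$$

Thus $\exp(\Sigma_t-mk_1t)$ is a positive supermartingale, and its maximal inequality gives

$$\mathbb P\Big(\sup_{j\le t\le j+1}(\Sigma_t-\Sigma_j)>mk_1+\beta_*\ell+2\log j\Big)\le Ce^{-\beta_*\ell}j^{-2}.$$

Summing over $j$, we find that outside an event of measure at most $Ce^{-\beta_*\ell}$,

$$\Sigma_t\le\bar\Sigma_t:=5\beta_*\ell+mk_1+6\log t\qquad(s\le t<T_\ell).\tag{15}$$

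Integration by parts in $d\mathcal W=\beta^{-1}d\Sigma$ gives

$$\mathcal W_t=\mathcal W_s+\frac{\Sigma_t}{\beta_t}+\int_s^t\Sigma\,\frac{\dot\beta}{\beta^2}\,d\tau .$$

Since $\dot\beta\ge0$, we may insert (15) and integrate by parts again. By (9),

$$\mathcal W_t\le\ell_0+\frac{\bar\Sigma_s}{\beta_s}+6\int_s^\infty\frac{d\tau}{\tau\beta}\le\frac\ell2+C\qquad(s\le t<T_\ell).$$

For large $\ell$ this forces $T_\ell=\infty$. Let $\Omega_\ell$ be the event that $T_\ell=\infty$ and (15) holds. The union of the $\Omega_\ell$ over integers $\ell$ has full measure. From now on we fix $\ell$ and argue almost everywhere on $\Omega_\ell$.

*Step 2: time averages.* A *test function of degree* $k\ge0$ is a finite sum $\varphi=\sum_{i\le k}\beta^i\varphi_i(w)$, with integer exponents and smooth $\varphi_i$. Say that a vector field $Z$ has *order* $r$ if, for every $k$ and every test function of degree $k$,

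$$\int_s^tD_Z\varphi\,d\tau=O\big(\sqrt t\,\beta_t^{\,k+r}\big)\quad\text{almost everywhere on }\Omega_\ell.\tag{16}$$

Each $Y_i$ has order 1. To see this, apply Lemma 3 at integer times $t=j$, with

$$\psi_i=\pm a_j\beta\varphi,\qquad a_j=j^{-1/2}\beta_j^{-k},$$

and the other components zero. By Markov's inequality and the Borel–Cantelli lemma, for all large $j$,

$$\pm a_j\int_s^jD_{Y_i}\varphi\,d\tau\le2\log j-\tfrac12\Sigma_j+a_j^2\int_s^j\beta\varphi^2\,d\tau .$$

On $\Omega_\ell$, (12) gives $-\Sigma_j\le\ell\beta_j$, so the right-hand side is at most a constant times $\beta_j$. This proves (16) at integer times. The integral over the remaining fraction of a unit interval is $O(\beta_t^{k+1})$.

The field $X$ also has order 1. Indeed $D_X=X$, and Itô's formula gives

$$\int_s^tX\varphi\,d\tau=\varphi\big|_s^t-\int_s^t\partial_\tau\varphi\,d\tau-\sum_i\int_s^tD_{Y_i}(\beta^{-1}Y_i\varphi)\,d\tau-N^\varphi_t ,$$

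where $N^\varphi$ is a continuous local martingale. The first two terms are $O(\beta_t^k)$, because $\beta$ is monotone. The sum is covered by the previous paragraph. Finally, $\langle N^\varphi\rangle_t=O(t\beta_t^{2k})$, so the law of the iterated logarithm and (9) give $N^\varphi_t=O(\sqrt t\,\beta_t^{k+1})$.

Every operator $D_Z$ raises the degree by at most one. By (11), the bracket of a field of order $r$ with $X$ or $Y_i$ therefore has order $r+1$. Also by (11), multiplication by a smooth function preserves the order.

By Lemma 2 and a partition of unity, the vector field $\nabla\mathcal W$ is a finite smooth combination of brackets near the compact set $\{\mathcal W\le\ell\}$. It therefore has some finite order $r$. Taking $\varphi=1$ in (16) and using (9), we obtain

$$\int_s^t\big(\operatorname{div}\nabla\mathcal W-\beta|\nabla\mathcal W|^2\big)\,d\tau=O\big(\sqrt t\,\beta_t^{\,r}\big)=O(t).\tag{17}$$

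*Step 3: convergence.* The only critical point of $\mathcal W$ is the nondegenerate minimum $w^\star$. Hence, on $\{\mathcal W\le\ell\}$, the function $\mathcal W$ is bounded by a constant times $|\nabla\mathcal W|^2$. Since $\operatorname{div}\nabla\mathcal W$ is bounded there, (17) gives

$$\int_s^t\beta\,\mathcal W\,d\tau=O(t).$$

Using $\dot\beta=O(\beta/t)$ and integrating by parts, we get $\int_s^t\dot\beta\,\mathcal W\,d\tau=O(\log t)$. Now (12) and (15) yield

$$0\le\beta_t\mathcal W_t\le\beta_s\mathcal W_s+\bar\Sigma_t+\int_s^t\dot\beta\,\mathcal W\,d\tau=O(\log t).$$

By (9), $\mathcal W_t\to0$, and (14) follows from the nondegeneracy of the minimum.

To prove (ii), let $c$ and $\phi$ satisfy (5). Then $c^\top K_I^{-1}\zeta+\phi(x)$ is constant along solutions. Suppose that its initial value differs from its value at $w^\star$, which excludes only a hypersurface.

If (3) holds, then $c^\top K_I^{-1}\eta$ tends to a nonzero limit. Also $y\to0$, so $\eta_0\to0$ in (8), and $c^\top K_I^{-1}\nu$ has the same nonzero limit. This event has probability zero, because $\nu(t)\to0$ in probability. ∎

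**Remark 1.** The condition $\beta=t^{o(1)}$ accommodates the unknown bracket length $r$ in (17). If brackets of length at most $r$ in $X,Y_1,\dots,Y_m$ span everywhere, the same proof applies to $\varepsilon=\varepsilon_0(1+t)^{-\alpha}$ with $0<\alpha\le1/(4r)$. Then (14) is a polynomial rate.

The excitation can also be fixed in advance.

**Corollary 1.** Under A.1–A.3, let the output be non-integrable. There is a continuous deterministic signal $\nu(t)\to0$ such that the linear law

$$u=\zeta+\eta_0+\nu(t),\qquad\dot\zeta=-K_Iy,\qquad\dot\eta_0=-k_1\eta_0-k_2y$$

achieves (3) for almost every pair of disturbance and initial condition. Almost every sample path of $\nu$ in (8) has this property.

*Proof.* Apply Fubini's theorem to Proposition 2(i). Along a solution converging to $w^\star$, both $\eta$ and $\eta_0$ tend to zero, and hence so does $\nu$. ∎

### D. Systems without an invariant volume

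A general IDA-PBC design need not satisfy A.3. Non-integrability then still suffices along *bounded* solutions, meaning those on which $H$ is bounded.

Suppose that $|d|\le\delta$ for a known $\delta>0$. The controller records

$$z(t)=\int_0^ty\,d\tau,\qquad E(t)=\int_0^ty^\top u\,d\tau .$$

It also generates a random signal $\omega$, independently on each unit interval. With probability $2^{-k}$, $k\geq1$, the interval is divided into $k$ equal parts. On each part, $\omega$ takes an independent value uniformly distributed in the unit ball of $\mathbb R^m$.

The controller works in stages $j=1,2,\dots$, starting from $\hat d_1=0$. During stage $j$,

$$u=\hat d_j-y+\frac{\delta}{j}\,\omega(t).\tag{18}$$

The stage ends at the first later integer time at which there are $m$ past intervals whose increments $\Delta_1z,\dots,\Delta_mz$ form a matrix with smallest singular value greater than $j$. Choose such intervals by any measurable rule and solve

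$$\theta^\top\Delta_iz=\Delta_iE,\qquad i=1,\dots,m .$$

Then $\hat d_{j+1}$ is the projection of $\theta$ onto the ball of radius $\delta$.

**Proposition 3.** Consider (1) under A.1 and A.2, with a non-integrable output and $|d|\le\delta$, in closed loop with (18).

(i) Almost surely, if the solution is bounded then (3) holds.

(ii) For every compact set of initial conditions there is $\delta_0>0$ such that all solutions from that set are bounded when $\delta\le\delta_0$.

*Proof.* The closed loop is $\dot x=f-gy+ge$, with $|e|\le3\delta$. For $e=0$ this system has a smooth, proper, strict Lyapunov function. Each of its sublevel sets with positive level remains invariant for small $\delta$, which proves (ii). The same function shows that a bounded solution tends to $x^\star$ whenever $e\to0$.

By (2), $\Delta_iE-d^\top\Delta_iz=\Delta_iH$. Therefore

$$|\hat d_{j+1}-d|\le\frac{\sqrt m}{j}\,\sup_tH(x(t)).$$

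To prove (i), it remains to show that, almost surely, every stage ends on a bounded solution.

Take a ball from a countable basis of $\mathcal X$, an integer $k$, and a set from a countable basis of the $L^1$ topology on inputs $|\omega|\le1$ on $[0,k]$. This set of inputs has positive probability. By the conditional Borel–Cantelli lemma, almost surely, if the ball is visited at infinitely many integer times, then infinitely many visits are followed by an input in that set. Restrict attention to paths on which all these countably many statements hold.

Suppose that the solution is bounded and stage $j$ never ends. Regard (1), (18) and $\dot z=y$ as a control system with input $|\omega|\le1$. Let $\bar x$ be a cluster point of the solution at integer times. By the preceding paragraph and continuous dependence, every finite trajectory from $\bar x$, together with its increments of $z$, is a uniform limit of pieces of the actual solution.

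In particular, the set reachable from $\bar x$ has compact closure. This closure contains a minimal nonempty compact set $\mathcal C\subset\mathcal X$ that is forward invariant under all admissible inputs. By minimality, every point of $\mathcal C$ has a reachable set dense in $\mathcal C$.

Krener's theorem [22] states that, under the Lie rank condition, the small-time reachable sets in both time directions have nonempty interior. By Lemma 1 it applies to both the $x$-system and the $(x,z)$-system. Hence $\mathcal C$ has an interior point $x_0$, and $x_0$ is reachable from a nonempty open set contained in $\mathcal C$. By density, $x_0$ is reachable from every point of $\mathcal C$ and from $\bar x$.

The set reachable from $(x_0,0)$ contains $\{x_1\}\times O$ for some $x_1\in\mathcal C$ and some nonempty open $O\subset\mathbb R^m$. Appending one fixed return path from $x_1$ to $x_0$ shows that the increments of $z$ over loops at $x_0$ contain an open set.

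Choose $m$ loops with linearly independent increments. A trajectory that goes from $\bar x$ to $x_0$ and then repeats each loop sufficiently often meets the stopping rule. So does a piece of the actual solution, which is a contradiction. ∎

## V. Cart Pendulum Example

Consider the cart pendulum after partial feedback linearisation, as in [4], [23]. Let $q_1\in(-\frac\pi2,\frac\pi2)$ be the pendulum angle and $q_2$ the cart position. With $S=\sin q_1$ and $C=\cos q_1$,

$$\ddot q_1=aS-bCv,\qquad \ddot q_2=v,\qquad v=v_{es}+\frac{u-d}{m_c+m_pS^2}.\tag{19}$$

The constants $a,b,m_c,m_p$ are positive, $v_{es}$ is the energy-shaping feedback, and $d$ is a constant force on the cart.

### A. Energy shaping

To obtain A.3 on the whole upper half-plane, we use the method of controlled Lagrangians [24]. Put

$$\xi=q_2-q_2^\star+\int_0^{q_1}\frac{4-\cos\theta}{b\cos^2\theta}\,d\theta,\qquad \Lambda(q_1)=\frac{2(2-C)^2}{C^3}.$$

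In the coordinates $(q_1,\xi)$, take the mass matrix and potential

$$
\mathcal M=\begin{bmatrix}4(2-C)^3/C^4&-bC\Lambda\\-bC\Lambda&2b^2\end{bmatrix},\qquad
V_d=a\int_0^{q_1}\Lambda(\theta)\sin\theta\,d\theta+\frac P2\xi^2,
$$

with $P>0$. The matrix is positive definite, since $\det\mathcal M=4b^2(2-C)^3/C^3$.

Differentiation gives the two Euler–Lagrange expressions

$$\mathcal E_1=-\Lambda(\ddot q_1+bC\ddot q_2-aS),\qquad \mathcal E_2=\frac d{dt}\big(2b^2\dot\xi-bC\Lambda\dot q_1\big)+P\xi .$$

Along (19), $\mathcal E_1=0$ for every $v$, while $\mathcal E_2$ is affine in $v$ with slope $-2b^2(2-C)\ne0$. Let $v_{es}$ be the value of $v$ for which $\mathcal E_2=0$. The result is a system (1) with $M=M_d=\mathcal M$, $J_2=0$ and

$$G=\begin{bmatrix}0\\ \gamma\end{bmatrix},\qquad y=\gamma\,\dot\xi,\qquad \gamma=-\frac{2b^2(2-C)}{m_c+m_pS^2}.\tag{20}$$

We have $V_d\ge a\tan^2q_1+\frac P2\xi^2$, so the sublevel sets are compact. Together with the formula for $\det\mathcal M$, this gives A.3 with $\rho=1$.

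If $u\equiv d$ and $y\equiv0$, the motion is bounded and $\xi$ is constant. Then $\mathcal E_2=0$ forces first $\xi=0$ and then $\dot q_1=0$, after which $\mathcal E_1=0$ gives $q_1=0$. This proves A.1.

Finally, the Hessian of $V_d$ at the origin is $\operatorname{diag}(2a,P)$, and the linearised cart pendulum is controllable. So A.2 holds.

### B. Integral action

We check that any output $y=\gamma_1(q_1)\dot q_1+\gamma_2(q_1)\dot q_2$ of (19) with non-constant $\gamma_2$ is non-integrable.

A solution $\phi$ of (5) can depend on the velocities only through $\sigma=\dot q_1+bC\dot q_2$, and

$$\dot\sigma=aS-bS(\sigma-bC\dot q_2)\dot q_2 .$$

In the variables $(q,\sigma,\dot q_2)$, the coefficient of $\dot q_2^2$ in $\dot\phi$ is $b^2SC\,\partial_\sigma\phi$. The output has no such term, so $\phi=\phi(q)$. Equality of mixed partial derivatives then forces $\gamma_2'=0$, as required.

For (20), $\gamma_2=\gamma$ is not constant, so Proposition 2(i) applies. For every constant force, and every initial state with the pendulum above the horizontal, the law (6) almost surely brings the pendulum upright and the cart to $q_2^\star$.

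The design of [23] used in [4] has positive tuning parameters $k$ and $m_{22}^0$. Inverting its shaped mass matrix gives

$$\gamma_2=-\frac{2}{(kC+4m_{22}^0)(m_c+m_pS^2)},$$

which is again non-constant. That design has a proper potential and a detectable output [4], [23], and its minimum is nondegenerate. Proposition 3 therefore applies to it. We do not claim A.3 for that design.

## VI. Conclusions

For analytic energy-shaped mechanical systems satisfying A.1–A.3, a vanishing random signal makes filtered PI control of the passive output reject constant matched disturbances globally, exactly when that output is non-integrable. The configuration dependence that complicates model-based integral action is what makes this possible. Without A.3, rejection was proved along bounded solutions, given a bound on the disturbance.

The guaranteed convergence is slow, and both laws rely on the exact balance (2). We have not treated unknown physical damping, or determined whether a global result holds without A.3.

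## Appendix

*Proof of Lemma 1.* If (5) holds, then $\hat f$ and the $\hat g_i$ annihilate $c^\top z-\phi$, and so do their brackets. The differential of this function never vanishes, so $\mathcal D(x)$ is a proper subspace for every $x$.

Conversely, suppose that $\mathcal D(x)$ is proper for some $x$. We construct a solution of (5).

Let $\mathcal I$ be the module over analytic functions generated by the fields defining $\mathcal D$. It is a Lie algebra, and $[\hat f,\mathcal I]\subset\mathcal I$. We use the following standard consequence of analyticity [25]: if $Z$ is analytic and $[Z,\mathcal I]\subset\mathcal I$, then the flow of $Z$ preserves $\mathcal D$. This applies to the generators of $\mathcal I$ and to $\hat f-\sum_iy_i\hat g_i$. These fields do not depend on $z$, so their flows also fix every tangent vector of the form $(0,z')$.

By A.2, the projection of $\mathcal D(x)$ to $\mathbb R^{2n}$ is surjective at $x^\star$, and hence nearby. Every solution of $\dot x=f-gy$ enters this neighbourhood, so the projection is surjective everywhere.

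The flows of the generators therefore connect each $x$ to all nearby points. It follows that

$$\mathcal N=\{z'\in\mathbb R^m:(0,z')\in\mathcal D(x)\}$$

is locally constant in $x$, and hence constant. Since some $\mathcal D(x)$ is proper, there is $c\ne0$ orthogonal to $\mathcal N$.

Define an analytic one-form $\alpha$ on $\mathcal X$ by

$$\alpha(x')=c^\top z'\quad\text{whenever }(x',z')\in\mathcal D(x).$$

It is well defined because $c\perp\mathcal N$. The form $\vartheta=c^\top dz-\alpha$ annihilates $\mathcal I$. For $Z,Z'\in\mathcal I$ we therefore have

$$d\vartheta(Z,Z')=-\vartheta([Z,Z'])=0 .$$

By surjectivity of the projection, $d\alpha=0$. Since $\mathcal X$ is simply connected, $\alpha=d\phi$ for some function $\phi$.

The function $F=c^\top z-\phi$ is annihilated by $\mathcal I$, so $g_i\phi=0$. Moreover, for every $Z\in\mathcal I$,

$$Z(\hat fF)=\hat f(ZF)+[Z,\hat f]F=0 .$$

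Hence $\hat fF=c^\top y-f\phi$, which depends only on $x$, is constant. It vanishes at $x^\star$, so (5) holds. ∎
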